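# Additive Models Discretized: How Many Bins Does an Explanation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized additive models (GAMs) are easier to explain when each feature takes few values, which has led to the recommendation that their inputs be discretized. We ask how many bins per feature are needed to preserve the predictions, completion counts and SHAP values of an additive classifier up to mean error $\varepsilon$. For $n$ independent features, the standard argument gives $O(n/\varepsilon)$ bins. We determine the answer up to constant factors, with no smoothness, margin or moment assumptions: (i) bins chosen for the model need to number only $\Theta(\varepsilon^{-1}\log n)$, whatever its components; (ii) for monotone components, the best grid fixed before seeing the model has $\Theta(\varepsilon^{-2}\log(1+\varepsilon\sqrt n))$ bins; and (iii) equal-frequency binning requires $\Theta(n/\varepsilon)$ bins, exponentially more in terms of $n$. Rounding each feature's partial dependence on a logarithmic scale attains the first bound in polynomial time, up to a factor $O(\sqrt{\log(1/\varepsilon)})$.

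## 1 Introduction

Bassan, Moshkovitz and Katz [1] study how the complexity of explaining a GAM depends on its input domain. Several of their algorithms apply to every component type, provided the values of each feature can be listed. They therefore suggest discretizing the inputs, as is already common when training boosted additive models [12].

Discretization changes the model being explained, and [1] does not quantify the change. For a classifier, the rounding errors of all $n$ features enter one sum, which is then thresholded. If this forces the grid to grow linearly with $n$, the discretized components soon become too large to read. We ask: *how coarse can the domain of an additive classifier be made without changing its explanations?*

**Our contributions.** We give matching upper and lower bounds for three ways of choosing bins, three classes of components and three quantities to be preserved (Table 1). The best previous general bound that we know is $O(n/\varepsilon)$, obtained by counting the grid cells that meet the decision boundary [11]. We reduce it to $O(\varepsilon^{-1}\log n)$ and prove that this is optimal.

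**Key insights.**

- **Every additive classifier is close to one with logarithmically many values per feature.** This includes neural additive models whose components have exponentially many linear pieces. No retraining is needed.
- **A constant number of values is not enough.** With $o(\log n)$ bins, even a linear classifier can become asymptotically impossible to predict better than by a coin toss.
- **The placement of the bins makes an exponential difference.** For monotone components, one universal grid that is denser in the tails already achieves logarithmic dependence on $n$.

Section 6 outlines the proofs, and the appendix gives them in full.

## 2 Preliminaries

**Setting.** The input $x=(x_1,\dots,x_n)$ has $n\ge2$ independent features. An *additive classifier* is a function

$$f(x)=\mathrm{step}\Big(\beta_0+\sum_{i=1}^n\beta_if_i(x_i)\Big),$$

where $\mathrm{step}(t)=\mathbf 1[t\ge0]$ and the components $f_i$ are measurable and real-valued. We call $X_i=\beta_if_i(x_i)$ the *score* of feature $i$. All implicit constants are absolute.

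**Explanations.** Let $z$ be an independent copy of $x$. For $S\subseteq[n]$, the *completion count* (CC) is

$$c(S,f,x)=\Pr_z[f(x_S;z_{\bar S})=f(x)].$$

With $v(S)=\mathbb E_z f(x_S;z_{\bar S})$, the *SHAP value* $\phi_i(f,x)$ is the mean of $v(S\cup\{i\})-v(S)$, where $S$ consists of the features preceding $i$ in a uniformly random order. These are the CC and SHAP-C queries of [1], for an arbitrary product distribution.

**Binnings.** A *$K$-binning* $P$ partitions the domain of each feature into at most $K$ measurable bins. Choose a representative point in every bin, and let $r(x)$ replace each $x_i$ by the representative of its bin. The *discretized model* is $g=f\circ r$. It is an additive classifier with at most $K$ values per feature, and its explanations depend only on these values and the bin probabilities.

## 3 Dimensions of the Analysis

### 3.1 Dimension 1: The choice of bins

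A *model-aware* binning may depend on $f$ and on the distribution. A *fixed grid* may depend on $n$ and $\varepsilon$, but is chosen before $f$. For fixed grids we take the features to be uniform on $(0,1)$, which covers all atomless real features after passing to ranks. The *equal-frequency* grid consists of $K$ intervals of length $1/K$.

### 3.2 Dimension 2: The component shape

Components may be *monotone*, *unimodal* or *arbitrary*. Unimodal means that the domain splits into two intervals, on each of which the component is monotone.

### 3.3 Dimension 3: The quantity to preserve

The *loss* of a binning for a function $Q(x)$ is $\inf_\Phi\mathbb E|Q(x)-\Phi(x)|$, over all $\Phi$ that depend only on the bins containing $x_1,\dots,x_n$. The *prediction loss* takes $Q=f$. The *CC loss* is the largest loss for any $c(S,f,\cdot)$, and the *SHAP loss* is the largest for any $\phi_i(f,\cdot)$.

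## 4 Main Results

**Table 1.** Worst-case number of bins per feature needed for loss $\varepsilon$. Each entry holds for each of the three losses, for all $n\ge2$ and all $\varepsilon$ below an absolute constant.

| Choice of bins | Monotone | Unimodal | Arbitrary |
|---|---|---|---|
| Equal-frequency | $\Theta(n/\varepsilon)$ | $\Theta(n/\varepsilon)$ | unbounded |
| Best fixed grid | $\Theta(\varepsilon^{-2}\log(1+\varepsilon\sqrt n))$ | $\Theta(n/\varepsilon)$ | unbounded |
| Model-aware | $\Theta(\varepsilon^{-1}\log n)$ | $\Theta(\varepsilon^{-1}\log n)$ | $\Theta(\varepsilon^{-1}\log n)$ |

Each upper bound is attained by a single discretized model $g$, whose own predictions, completion counts and SHAP values all have mean error at most $\varepsilon$. Its entire SHAP vector also has mean Euclidean error $O(\varepsilon\log(1/\varepsilon))$. The lower bounds apply to every way of processing the binned input, including non-additive ones.

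## 5 A Hierarchy of Discretization Schemes

### 5.1 Logarithmically Many Bins Suffice, and Are Needed

**Theorem 1.** *Every additive classifier with independent features has a discretized model with $O(\varepsilon^{-1}\log n)$ bins per feature that preserves its predictions, completion counts and SHAP values up to mean error $\varepsilon$. This is optimal for each of the three losses, even for linear classifiers.*

Each bin is the preimage of an interval of scores. A component with $p$ monotone pieces therefore becomes a step function with $O(p\,\varepsilon^{-1}\log n)$ steps. Below the logarithmic threshold, all predictive information can be lost.

**Theorem 2.** *There are linear classifiers on $n$ independent features for which every sequence of $o(\log n)$-binnings has prediction loss $1/2-o(1)$.*

### 5.2 Nearly Optimal Bins Can Be Found Efficiently

**Theorem 3.** *Given samples of the features and black-box access to the scores, one can find, with probability at least $2/3$, a model with the accuracy of Theorem 1 and $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\,\log n)$ bins per feature. This takes $\mathrm{poly}(n,1/\varepsilon)$ samples, evaluations and arithmetic operations.*

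### 5.3 Fixed Grids Benefit from Monotonicity

**Theorem 4.** *For monotone components, the optimal fixed grid has $\Theta(\varepsilon^{-2}\log(1+\varepsilon\sqrt n))$ bins per feature, while the equal-frequency grid needs $\Theta(n/\varepsilon)$. For unimodal components, both need $\Theta(n/\varepsilon)$. For arbitrary components, no finite fixed grid suffices.*

## 6 Proof Outline

### 6.1 Upper Bounds

**Resampling within bins.** Given $P$ and $x$, draw each $y_i$ independently from the law of feature $i$ conditioned on the bin of $x_i$. Put $D(P)=\Pr[f(x)\ne f(y)]$.

**Proposition 1.** *Some choice of representatives gives $\Pr[f\ne g]\le D(P)$. Moreover, if $\Pr[f\ne g]\le\varepsilon\le1/2$, then every completion count and SHAP value of $g$ has mean error at most $2\varepsilon$, and*

$$\mathbb E\|\phi(f,x)-\phi(g,x)\|_2=O(\varepsilon\log(1/\varepsilon)).$$

**Control by single features.** A *coupling* $\pi=(\pi_1,\dots,\pi_n)$ consists of independent pairs $(X_i,Y_i)\sim\pi_i$, where $\pi_i$ is symmetric and its marginals are the law of the $i$th score. Resampling within bins gives one example. Let $D(\pi)$ be the probability that the score vectors $X$ and $Y$ receive different labels. For real functions $h=(h_1,\dots,h_n)$, write

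$$W(\pi,h)=\sum_i\mathbb E\big(h_i(X_i)-h_i(Y_i)\big)^2.$$

The *partial dependence* [9] of the label on score $i$ is the nondecreasing function

$$\psi_i(t)=\Pr\Big[\beta_0+t+\sum_{j\ne i}X_j\ge0\Big].$$

The variables $\psi_i(X_i)-\mathbb Ef$ are projections of $f$ onto mutually orthogonal spaces of centered functions. Hence

$$\sum_i\mathrm{Var}\,\psi_i(X_i)\le\mathrm{Var}\,f\le\tfrac14.\tag{1}$$

**Proposition 2.** *For every coupling $\pi$:*

*(a) $D(\pi)\le\sum_i\mathbb E|\psi_i(X_i)-\psi_i(Y_i)|$.*

*(b) $D(\pi)\le2\sqrt{k\,W(\pi,\psi)}+e^{1-k/2}$ for every integer $k\ge1$.*

*(c) There are nondecreasing functions $\Psi_i^\pi:\mathbb R\to[0,1]$ with*

$$\sum_i\mathrm{Var}\,\Psi^\pi_i(X_i)\le1\qquad\text{and}\qquad D(\pi)=O\Big(\sqrt{W(\pi,\Psi^\pi)}\Big).$$

*If the scores take finitely many values, then each $\Psi_i^\pi(t)$ is continuous in $\pi$.*

Part (a) is the usual union bound. Parts (b) and (c) are our main tool: they let the errors of individual features add in squares.

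**Choosing the bins.** Functions with bounded range and bounded total variance can be rounded to $O(\varepsilon^{-1}\log n)$ levels so that $W=O(\varepsilon^2)$. With (b), this gives the algorithm. The functions in (c) depend on the binning that we are trying to choose, and we resolve this circularity by a fixed-point argument.

**Proposition 3.** *The model-aware upper bounds of Theorems 1 and 3 hold.*

For a fixed grid, we instead control $W$ for all monotone functions at once.

**Proposition 4.** *The upper bounds of Theorem 4 hold.*

### 6.2 Lower Bounds

One additional feature converts uncertainty about a sum of scores into all three kinds of loss.

**Proposition 5.** *Let the scores $X_1,\dots,X_{n-1}$ satisfy $\sum_i\mathrm{Var}\,X_i\le\sigma^2$ and $|X_i-\mathbb EX_i|\le\sigma$. There are an intercept and an $n$th score such that, for every binning and every $\delta>0$, each of the three losses is at least*

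$$2^{-13}\,\frac\delta\sigma\,\min\{\lambda(\delta),1\},\qquad\text{where}\quad\lambda(\delta)=\sum_{i<n}\mathbb E\min\Big\{\frac{|X_i-Y_i|^2}{\delta^2},1\Big\}$$

*and $Y_i$ is the score after resampling within the bin.*

We apply this to truncated Pareto scores for model-aware bins, and to indicators of rare events for fixed grids.

**Proposition 6.** *The lower bounds of Theorems 1, 2 and 4 hold.*

## 7 Practical Implications

1. **Before training**, a monotone GAM can be given a grid that refines geometrically toward the extreme quantiles. Among $n$ features, a few typically lie in their outermost $1/n$ quantiles, and these may decide the label.
2. **After training**, bins can be chosen by rounding the centered partial dependence of the label to a fixed relative precision, with a cutoff at scale $1/\sqrt n$. The result is a table with $\widetilde O(n/\varepsilon)$ entries, to which the enumeration algorithms of [1] apply.

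## 8 Related Work

**Explaining additive models.** Our question comes from [1]. Later work computes provable sufficient reasons for neural additive models by verification [2]. Fang et al. [8] bound the binning error of additive regression under smoothness assumptions. Patel [14] studies experimentally how discretization changes SHAP and LIME.

**Discretizing product spaces.** The closest earlier result is the downsampling method of Harms and Yoshida [11], which follows work on domain reduction [4]. It uses $O(n/\varepsilon)$ equal-mass intervals per coordinate for halfspaces and monotone functions. The $O(n/\varepsilon)$ upper bounds in Table 1 are essentially theirs.

**Threshold functions.** Peres [16] bounds the noise sensitivity of halfspaces. Blais, O'Donnell and Wimmer [5] extend this to additive thresholds on product spaces by conditioning on a random subcube. Their noise resamples a small random set of features, whereas ours moves every feature within its bin. Lemma 1 below combines their conditioning with the use of Khintchine's inequality familiar from the Gotsman–Linial bound [10].

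**Quantization.** Functional quantization has been studied at high resolution for sufficiently smooth functions [13]. Logarithmic losses caused by heavy tails appear when quantizing to preserve mutual information or Hellinger distance [3, 15], and our Pareto example uses the same mechanism. Grids that refine toward extreme quantiles are used in quantile sketches [7].

## 9 Limitations and Future Work

We assume independent features, and our guarantees are averages over the explained input. They do not cover exact sufficient or contrastive reasons, which can depend on events of probability zero. The constants are not optimized. The optimal bound in Theorem 1 is existential, and we do not know whether the extra factor in Theorem 3 can be removed in polynomial time.

## 10 Conclusion

An additive classifier can be discretized to $O(\varepsilon^{-1}\log n)$ values per feature while keeping its predictions and probabilistic explanations, and in general to no fewer. Reaching a logarithmic bound requires bins adapted to the model or, for monotone components, to the tails of the features.

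## References

[1] S. Bassan, M. Moshkovitz, G. Katz. Additive models explained: A computational complexity approach. NeurIPS 2025. arXiv:2510.21292.

[2] S. Bassan et al. Provably explaining neural additive models. ICLR 2026. arXiv:2602.17530.

[3] A. Bhatt, B. Nazer, O. Ordentlich, Y. Polyanskiy. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021.

[4] H. Black, D. Chakrabarty, C. Seshadhri. Domain reduction for monotonicity testing. SODA 2020.

[5] E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

[6] D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.

[7] T. Dunning, O. Ertl. Computing extremely accurate quantiles using t-digests. arXiv:1902.04023.

[8] H. Fang, K. Tan, J. Pipping-Gamon, G. Hooker. Statistical inference for explainable boosting machines. arXiv:2601.18857.

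[9] J. Friedman. Greedy function approximation: A gradient boosting machine. *Ann. Statist.*, 2001.

[10] C. Gotsman, N. Linial. Spectral properties of threshold functions. *Combinatorica*, 1994.

[11] N. Harms, Y. Yoshida. Downsampling for testing and learning in product distributions. ICALP 2022.

[12] Y. Lou, R. Caruana, J. Gehrke, G. Hooker. Accurate intelligible models with pairwise interactions. KDD 2013.

[13] V. Misra, V. Goyal, L. Varshney. Distributed scalar quantization for computing: High-resolution analysis and extensions. *IEEE Trans. Inf. Theory*, 2011.

[14] P. Patel. When feature representation changes local explanations. arXiv:2611.21159.

[15] A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*, 2024.

[16] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.

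[17] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

# Appendix

For upper bounds it suffices to obtain $\Pr[f\ne g]=O(\varepsilon)$. Proposition 1 then handles the explanations, and rescaling $\varepsilon$ changes the bin counts by constant factors.

## A Proof of Proposition 1

Draw the representative of each bin independently from the conditional law on that bin, choosing arbitrarily in bins of probability zero. Then $(x,r(x))$ has the same law as $(x,y)$. The expected error of $g$ is therefore $D(P)$, and some choice does at least as well.

Suppose $\Pr[f\ne g]\le\varepsilon$. Both $x$ and $(x_S;z_{\bar S})$ have the input distribution, so a union bound gives mean error at most $2\varepsilon$ for completion counts. Each $v(S)$ has mean error at most $\varepsilon$, which gives $2\varepsilon$ for each SHAP value.

For a fixed order of the features, the marginal contributions for $f-g$ are the increments of its Doob martingale. Let $R$ be their Euclidean norm. Orthogonality gives $\mathbb ER^2\le\varepsilon$. Burkholder's weak-type inequality [6] gives $\Pr[R>t]\le C\,\mathbb E|f-g|/t$ for an absolute constant $C$. Thus

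$$\mathbb ER\le\varepsilon+\int_\varepsilon^1\frac{C\varepsilon}t\,dt+\int_1^\infty\frac\varepsilon{t^2}\,dt=O(\varepsilon\log(1/\varepsilon)).$$

The SHAP vector is the average over orders, so the triangle inequality completes the proof. ∎

## B Proof of Proposition 2

Let $d_i=|X_i-Y_i|$, and let $\|d\|$ be the Euclidean norm. Let $J_i$ indicate that replacing only $X_i$ by $Y_i$ changes the label of $X$. Then

$$\mathbb E[J_i\mid X_i,Y_i]=|\psi_i(X_i)-\psi_i(Y_i)|.$$

**Part (a).** Replace the scores one at a time. At step $i$, the other scores have their original joint law and are independent of pair $i$. That step changes the label with probability $\mathbb EJ_i$, and a union bound proves (a).

For the other parts, let $\mathcal F$ be generated by the unordered pairs $\{X_i,Y_i\}$. We use the convention $0/0=0$.

**Lemma 1.** $\displaystyle\Pr[\text{the labels differ}\mid\mathcal F]\le\sqrt2\sum_i\frac{d_i}{\|d\|}\,\mathbb E[J_i\mid\mathcal F].$

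*Proof.* Condition on $\mathcal F$ and assume $d\ne0$. By symmetry, $X_i-Y_i=s_id_i$ for independent uniform signs $s_i$. Put $T=\sum_is_id_i$. For a constant $\theta$, the two labels are $F(s)=\mathrm{step}(\theta+T/2)$ and $F(-s)$.

They differ on the event $A=\{\theta-|T|/2<0\le\theta+|T|/2\}$, whose indicator is nondecreasing in $|T|$. Also $(F(s)-F(-s))T=|T|\mathbf 1_A$. Therefore

$$\sum_id_i\,\mathbb EJ_i=2\,\mathbb E[F(s)T]=\mathbb E[|T|\mathbf 1_A]\ge\mathbb E|T|\cdot\Pr[A].$$

Khintchine's inequality $\mathbb E|T|\ge\|d\|/\sqrt2$ [17] proves the lemma. ∎

**Scales of the noise.** For $\delta\ge0$, put

$$\alpha_i(\delta)=\frac{d_i^2}{d_i^2+\delta^2},\qquad\Lambda(\delta)=\sum_i\mathbb E\alpha_i(\delta).$$

The function $\Lambda$ is continuous on $[0,\infty)$ and tends to zero. It is strictly decreasing unless it vanishes identically. For integers $k\ge1$, define

$$\delta_k=\min\{\delta\ge0:\Lambda(\delta)\le k\}.$$

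Set $\delta_0=\infty$ and $\alpha_i(\infty)=0$. Then $\delta_n=0$, and $\Lambda(\delta_k)=k$ whenever $\delta_k>0$.

Define weights $w_{i,k}=e^{-\alpha_i(\delta_k)}\in[1/e,1]$, with means $z_{i,k}=\mathbb Ew_{i,k}$. We use three facts:

$$\|d\|\ge\delta\ \Longrightarrow\ d_i/\|d\|\le\sqrt{2\alpha_i(\delta)},\tag{2}$$

$$\|d\|<\delta_k\ \Longrightarrow\ \prod_jw_{j,k}\ge1/e,\tag{3}$$

$$z_{j,k}\le\exp\big(-\mathbb E\alpha_j(\delta_k)/2\big).\tag{4}$$

They follow, respectively, from $2\|d\|^2\ge d_i^2+\delta^2$, from $\sum_j\alpha_j(\delta_k)\le\|d\|^2/\delta_k^2$, and from $e^{-a}\le1-a/2$ on $[0,1]$.

**Part (b).** By Lemma 1, (2) and Cauchy–Schwarz, the event $\|d\|\ge\delta_k$ contributes at most

$$2\sum_i\mathbb E\Big[\sqrt{\alpha_i(\delta_k)}\,|\psi_i(X_i)-\psi_i(Y_i)|\Big]\le2\sqrt{k\,W(\pi,\psi)}$$

to $D(\pi)$. The complementary event is empty if $\delta_k=0$. Otherwise (3) and (4) bound its probability by $e\prod_jz_{j,k}\le e^{1-k/2}$.

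**Part (c).** For $0\le k<n$, reweight each pair $j$ by the density $w_{j,k}/z_{j,k}$. The pairs remain independent. Let $\psi^k=(\psi_1^k,\dots,\psi_n^k)$ be the partial dependence functions under this new product law. Each density is at least $1/e$, so a single-feature variance under the original law is at most $e$ times its value under the new law. Applying (1) to the new law gives, under the original law,

$$\sum_i\mathrm{Var}\,\psi_i^k(X_i)\le e/4.\tag{5}$$

The events $E_k=\{\delta_{k+1}\le\|d\|<\delta_k\}$, for $0\le k<n$, are $\mathcal F$-measurable and partition the probability space. If $E_k$ is nonempty, then $\delta_k>0$, and (4) gives $\prod_{j\ne i}z_{j,k}\le e^{-(k-1)/2}$. By Lemma 1, (2) and (3), the contribution of $E_k$ to $D(\pi)$ is at most

$$\begin{aligned}
&2e\sum_i\mathbb E\Big[\sqrt{\alpha_i(\delta_{k+1})}\;J_i\prod_{j\ne i}w_{j,k}\Big]\\
&\quad=2e\sum_i\Big(\prod_{j\ne i}z_{j,k}\Big)\,\mathbb E\Big[\sqrt{\alpha_i(\delta_{k+1})}\;|\psi_i^k(X_i)-\psi_i^k(Y_i)|\Big]\\
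&\quad\le2e^{3/2}e^{-k/2}\sqrt{(k+1)\,W(\pi,\psi^k)}.
\end{aligned}$$

Let $\gamma_k=e^{-k/4}/5$, so that $\sum_k\gamma_k\le1$, and put $\Psi_i^\pi=\sum_{k<n}\gamma_k\psi_i^k$. The variance bound follows from (5) and the triangle inequality. All $\psi_i^k$ are nondecreasing, so their increments have the same sign and $\gamma_k^2\,W(\pi,\psi^k)\le W(\pi,\Psi^\pi)$. Summing the contributions gives

$$D(\pi)\le10e^{3/2}\Big(\sum_{k\ge0}e^{-k/4}\sqrt{k+1}\Big)\sqrt{W(\pi,\Psi^\pi)}.$$

Finally, suppose the scores take finitely many values. Then $\Lambda$ is jointly continuous in $\pi$ and $\delta\ge0$. For $k\ge1$, it is strictly above $k$ when $\delta<\delta_k$ and strictly below $k$ when $\delta>\delta_k$. Hence $\delta_k$ is continuous in $\pi$. So are the weights, the reweighted laws and the values of $\Psi^\pi$. ∎

## C Proof of Proposition 3

For $0<\eta\le1$, the *$\eta$-grid* cuts $[-1,1]$ at the points $\pm((1+\eta)^j-1)/\sqrt n$, for $j=0,1,\dots$. It has $K_\eta=O(\eta^{-1}\log n)$ intervals. The interval containing $t$ has length at most

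$$\eta\big(|t|+1/\sqrt n\big).\tag{6}$$

**Lemma 2.** *Let $h_i:\mathbb R\to[0,1]$ be nondecreasing, with $\sum_i\mathrm{Var}\,h_i(X_i)\le1$. There is a $K_\eta$-binning by intervals of scores whose coupling $\pi$ satisfies $W(\pi,h)\le4\eta^2$.*

*Proof.* Bin feature $i$ by the grid interval containing $h_i(X_i)-\mathbb Eh_i(X_i)$. By (6), $W(\pi,h)\le2\eta^2\sum_i(\mathrm{Var}\,h_i(X_i)+1/n)\le4\eta^2$. ∎

**The optimal bound for finitely many scores.** Let $\mathcal C_i$ be the convex hull of the resampling laws of the finitely many partitions of the $i$th score range into at most $K_\eta$ intervals. The product $\mathcal C=\prod_i\mathcal C_i$ is a compact convex set of couplings. Define

$$\Gamma(\pi)=\{\pi'\in\mathcal C:W(\pi',\Psi^\pi)\le4\eta^2\}.$$

This set is nonempty by Lemma 2, and convex because $W$ is affine in $\pi'$. The graph of $\Gamma$ is closed by the continuity in Proposition 2(c). Kakutani's fixed-point theorem gives a coupling $\pi\in\Gamma(\pi)$, and Proposition 2(c) gives $D(\pi)=O(\eta)$.

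The function $D$ is affine in each $\pi_i$ separately. Thus $D(\pi)$ is an average of values $D(P)$ over $K_\eta$-binnings, and one of them has $D(P)=O(\eta)$. Take $\eta=\varepsilon$ and apply Proposition 1.

**Arbitrary scores.** First bin feature $i$ by rounding $\psi_i(X_i)$ to intervals of length $\varepsilon/n$. Propositions 1 and 2(a) give a discretized model $f'$ with finitely many scores and $\Pr[f\ne f']\le\varepsilon$. Its scores are nondecreasing functions of the original scores. Apply the preceding argument to $f'$ and compose the two representative maps. The final bins are still preimages of score intervals, and the total error is $O(\varepsilon)$.

**The algorithm.** Set $k=\lceil2\ln(e/\varepsilon)\rceil$ and $\eta=\varepsilon/\sqrt k$. Using empirical distribution functions, estimate every $\psi_i$ uniformly within $\eta/\sqrt n$. Also estimate $p=\mathbb Ef$ within $1/\sqrt n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(n\eta^{-2}\log n)$ samples suffice with probability $0.9$.

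Bin feature $i$ by the grid interval containing $\hat\psi_i(X_i)-\hat p$. By (6), scores in the same bin satisfy

$$|\psi_i(X_i)-\psi_i(Y_i)|\le\eta\big(|\psi_i(X_i)-p|+5/\sqrt n\big).$$

Then (1) gives $W(\pi,\psi)\le51\eta^2$, and Proposition 2(b) gives $D(P)\le16\varepsilon$.

Draw $M=\lceil nK_\eta/\varepsilon\rceil$ fresh inputs, and represent each bin by the first sample that falls in it. The unvisited bins have expected total mass at most $nK_\eta/M\le\varepsilon$. Merge them into neighboring visited bins. As in Proposition 1, the expected error is at most $17\varepsilon$. By Markov's inequality, the error is $O(\varepsilon)$ with overall probability at least $2/3$. ∎

## D Proof of Proposition 4

In this section we regard $\psi_i$ and $\Psi_i^\pi$ as functions of the feature value in $(0,1)$, by composing them with the score.

**Equal-frequency bins.** For a unimodal component, the oscillations of $\psi_i$ over the bins sum to at most $3$. Each monotone piece contributes at most $1$, as does the one bin that may meet both. Proposition 2(a) gives $D(P)\le3n/K$.

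**The grid for monotone components.** Let $N=\min\{n,\varepsilon^{-2}\}$, $I_j=(2^{-j-1},2^{-j}]$ and $n_j=n2^{-j}$. For $1\le j\le\lfloor\log_2n\rfloor$, split the block $I_j$ into

$$L_j=\Big\lceil\varepsilon^{-1}\big(N\min\{n_j,N\}\big)^{1/4}\Big\rceil$$

equal bins. Split the remaining interval at $0$, of length at most $1/n$, into $\lceil1/\varepsilon\rceil$ equal bins. Reflect the construction about $1/2$.

Call a block *central* if $n_j>N$. Central blocks exist only when $n\varepsilon^2>1$. There are then at most $\log_2(n\varepsilon^2)$ on each side, each with $\lceil\varepsilon^{-2}\rceil$ bins. By a geometric sum, all other bins number $O(\sqrt N/\varepsilon)$. The total is $O(\varepsilon^{-2}\log(1+\varepsilon\sqrt n))$.

**Its error.** Let $h$ be bounded and monotone, with oscillation $o_j(h)$ on $I_j$. For $u\in I_{j+1}$ we have $o_j(h)\le|h(u)-h(1/2)|$. Since $h(1/2)$ is a median, it lies within one standard deviation of the mean. Hence

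$$\sum_j|I_j|\,o_j(h)^2\le2\int_0^1\big(h(u)-h(1/2)\big)^2du\le4\,\mathrm{Var}\,h.\tag{7}$$

The same bound holds for the reflected blocks.

Resample in two stages, first the features in central blocks and then the others. Each stage is a coupling, and $D(P)$ is at most the sum of their disagreement probabilities.

For the first stage, the oscillations of a monotone function over the bins of a block sum to at most its oscillation on the block. So (7) gives $W(\pi,\Psi^\pi)\le8\varepsilon^2$, and Proposition 2(c) bounds this stage by $O(\varepsilon)$.

For the second stage, use Proposition 2(a). By Cauchy–Schwarz, (7) and (1), a noncentral block contributes at most

$$\sum_i\frac{|I_j|}{L_j}\,o_j(\psi_i)\le\frac{\sqrt{n|I_j|}}{L_j}\le\varepsilon\,(n_j/N)^{1/4}.$$

These terms sum to $O(\varepsilon)$. Each end interval has bins of mass at most $\varepsilon/n$ and contributes at most $\varepsilon$. ∎

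## E Proof of Proposition 5

**The classifier.** Center and scale so that $\mathbb EX_i=0$ and $\sigma=1$, and take $\beta_0=0$. With probability $1/2$ let $X_n=-n$, which forces the label to be $0$. Otherwise let $X_n$ be uniform on $[-3,3]$. This score can be realized as a feature itself or as a monotone function of a uniform feature.

Let $H$ be the distribution function of the uniform law on $[-3,3]$. For a random set $S\subseteq[n-1]$ and independent copies $Z_i$ of the scores, put

$$G(X)=\mathbb E_{S,Z}\,H\Big(\sum_{i\in S}X_i+\sum_{i\in[n-1]\setminus S}Z_i\Big).$$

Obtain $y$ by resampling the first $n-1$ features within their bins and leaving feature $n$ unchanged. Write $\Delta=G(X)-G(Y)$. The three targets are related to $G$ as follows.

- For $S=[n-1]$, we have $\mathbb E|f(x)-f(y)|=\mathbb E|\Delta|/2$.
- For the same $S$, we have $c(S,f,x)=1-G(X)/2$ whenever $X_n=-n$.
- If $S$ is the set of predecessors of $n$ in a random order, then $\phi_n(f,x)=-G(X)/2$ whenever $X_n=-n$.

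Since $x$ and $y$ have the same law and the same bins, the loss for any $Q$ is at least $\frac12\mathbb E|Q(x)-Q(y)|$. Each loss is therefore at least $\mathbb E|\Delta|/8$ for a choice of $S$ with $\Pr[i\in S]\ge1/2$ for all $i<n$. It remains to bound $\mathbb E|\Delta|$ for such $S$.

**A test function.** If $\lambda(\delta)>1$, increase $\delta$ until $\lambda(\delta)=1$, which only strengthens the claim. So assume $\lambda=\lambda(\delta)\le1$. Write $X_i-Y_i=s_id_i$ as in Lemma 1, and define

$$a_i=\min\{d_i/\delta,1\},\qquad L=\sum_is_ia_i,\qquad V=\sum_ia_i^2,\qquad b=\sum_i\mathbb E[a_id_i]\ge\delta\lambda.$$

Let $G_i(t)=\mathbb E[G(X)\mid X_i=t]$. By Chebyshev's inequality, the sum of the other $n-2$ scores lies in $[-2,2]$ with probability at least $3/4$. Thus $G_i$ has slope at least $\frac12\cdot\frac34\cdot\frac16=\frac1{16}$ on $[-1,1]$. By independence of the pairs,

$$\mathbb E[\Delta L]=\sum_i\mathbb E\big[(G_i(X_i)-G_i(Y_i))\,s_ia_i\big]\ge b/16.\tag{8}$$

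**Large values of the test function.** Condition on the unordered pairs. Changing $s_i$ changes $G$ by at most $d_i/6$, so the Efron–Stein inequality gives $\mathbb E[\Delta^2\mid\mathcal F]\le\|d\|^2/36$. Also $\mathbb E[L^4\mid\mathcal F]\le3V^2$. By Cauchy–Schwarz,

$$\mathbb E\big[|\Delta L|\,\mathbf 1_{|L|>32}\big]\le\frac{\mathbb E[|\Delta|L^2]}{32}\le\frac{\sqrt3}{192}\,\mathbb E[\|d\|V].\tag{9}$$

Separating the coordinates with $d_i>\delta$ gives $\mathbb E\|d\|\le b+\delta\sqrt\lambda$. Next, $\|d\|\le d_i+\|(d_j)_{j\ne i}\|$, and the last term is independent of $a_i$. Hence

$$\mathbb E[\|d\|V]\le b+\lambda\,\mathbb E\|d\|\le3b.$$

So (9) is at most $b/32$. Together with (8), this gives $32\,\mathbb E|\Delta|\ge b/32$. Thus $\mathbb E|\Delta|\ge2^{-10}\delta\lambda$. ∎

## F Proof of Proposition 6

Put $m=n-1$. If $Z,Z'$ are independent with a common law that has median $q$, then

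$$\Pr\big[\,|Z-Z'|\ge|Z-q|\ \big|\ Z\,\big]\ge\tfrac12.\tag{10}$$

We apply this within bins, fixing one median for each bin of positive probability.

**Model-aware bins.** Let $X_1,\dots,X_m$ have density $\kappa t^{-3}$ on $[1,\sqrt n]$, where $\kappa=2/(1-1/n)\in[2,4]$. These scores can be the features themselves or monotone functions of uniform features. Put $\ell=\ln\sqrt n$. Since $\mathbb EX_i^2=\kappa\ell$ and $4\ell>1$, Proposition 5 applies with $\sigma^2=4n\ell$.

Given a $K$-binning, let $\rho=\min\{1/2,\ell/(8K)\}$ and $\delta=\rho\sigma$. For a fixed feature, call $t$ *covered* if some bin has a median score $q$ with $|t-q|<\rho t$. Under the measure $dt/t$, each median covers at most $\ln\frac{1+\rho}{1-\rho}\le4\rho$. The uncovered part of $[1,\sqrt n]$ therefore has measure at least $\ell/2$. By (10),

$$\mathbb E\min\{d_i^2/\delta^2,1\}\ge\frac12\int_{\text{uncovered}}\frac{t^2}{\sigma^2}\,\kappa t^{-3}\,dt\ge\frac1{8n}.$$

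Hence $\lambda(\delta)\ge1/16$, and every loss is $\Omega(\rho)$. For small enough $\varepsilon$, loss at most $\varepsilon$ forces $K=\Omega(\varepsilon^{-1}\log n)$.

**Fewer than logarithmically many bins.** Give all $n$ features the same Pareto law, and let $f=\mathrm{step}(\sum_i(X_i-\mathbb EX_i))$. Since $\Pr[X_i>t]\le2/t^2$, a bin $B$ of mass $p$ satisfies

$$\mathbb E[X_i\mathbf 1_B]\le\int_0^\infty\min\{p,2/t^2\}\,dt=\sqrt{8p}.$$

It follows that $0\le\mathrm{Cov}(X_i,Y_i)\le8K$, whereas $\mathrm{Var}\,X_i\sim\ln n$. Each summand is at most $\sqrt n=o(\sqrt{n\ln n})$. If $K=o(\log n)$, Lindeberg's theorem shows that the standardized sums of the $X_i$ and of the $Y_i$ converge jointly to independent standard Gaussians.

Therefore $\mathbb Ef\to1/2$ and $\mathbb E\big[\mathbb E[f\mid\text{bins}]^2\big]=\mathbb E[f(x)f(y)]\to1/4$. So $\mathbb E[f\mid\text{bins}]\to1/2$ in $L^2$, which proves Theorem 2.

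**Fixed grids, monotone components.** For $1\le j\le\lfloor\log_2(2m)\rfloor$, put $B_j=(2^{-j},2^{1-j})$ and $m_j=m2^{-j}\ge1/2$. Let $k_{ij}$ count the bins of feature $i$ whose median feature value lies in $B_j$. Let $k_j$ be its average over $i\le m$, so that $\sum_jk_j\le K$.

Fix $j$, and put $\rho_i=|B_j|/(4(k_{ij}+1))$. At least half of $B_j$ is at distance at least $\rho_i$ from its endpoints and from all medians of feature $i$. By (10), a uniformly random threshold in $B_j$ separates $x_i$ from $y_i$ with probability at least $\rho_i/4$. Fix a threshold $\theta_i\in B_j$ that does at least as well, and set $X_i=\mathbf 1[x_i\le\theta_i]$. By convexity,

$$\sum_{i\le m}\Pr[X_i\ne Y_i]\ge\mu:=\frac{m_j}{16(k_j+1)}.$$

Apply Proposition 5 with $\sigma^2=2m_j$ and $\delta=\max\{1,\sqrt\mu\}$. Every loss is

$$\Omega\left(\min\left\{\frac{\sqrt{m_j}}{k_j+1},\ \frac1{\sqrt{k_j+1}}\right\}\right).$$

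A grid with loss at most $\varepsilon$ for all monotone components must withstand this construction for every $j$. For small enough $\varepsilon$, this forces $k_j=\Omega(\varepsilon^{-2}\min\{\varepsilon\sqrt{m_j},1\})$. If $m\varepsilon^2\le4$, use $j=1$. Otherwise sum over the $\lfloor\log_2(m\varepsilon^2)\rfloor$ indices with $m_j\ge\varepsilon^{-2}$. In both cases $K=\Omega(\varepsilon^{-2}\log(1+\varepsilon\sqrt n))$.

In the three remaining cases we apply Proposition 5 with $\sigma=\delta=1$.

**Equal-frequency bins.** Take $X_i=\mathbf 1[x_i\le\theta]$ with $\theta=1/(2\max\{K,n\})$. Then $\Pr[X_i\ne Y_i]=2\theta(1-K\theta)\ge\theta$, so every loss is $\Omega(\min\{1,n/K\})$.

**Fixed grids, unimodal components.** Split $(0,1)$ into intervals of length $\theta=1/(4\max\{K,n\})$. With probability at least $1/2$, the point $x_i$ is farther than $\theta$ from every median. By (10), $x_i$ and $y_i$ lie in different intervals with probability at least $1/4$. Some interval $A_i$ therefore has $\Pr[x_i\in A_i,\ y_i\notin A_i]\ge\theta/4$. With $X_i=\mathbf 1[x_i\in A_i]$, every loss is again $\Omega(\min\{1,n/K\})$.

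**Fixed grids, arbitrary components.** Let $X_1$ indicate a set containing exactly half the mass of each bin of feature $1$, and let $X_2=\dots=X_m=0$. Then $\lambda(1)=1/2$, so every loss is at least $2^{-14}$, regardless of $K$. ∎
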